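# Approximate Steepest Descent with Tabu in Amortized Constant Time: A Proof by Substitution for k-Bounded Functions of Linear Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whitley and Chen proved that an approximate form of steepest descent takes amortized $O(1)$ time per move on a sum of $O(N)$ subfunctions of at most $k$ bits each. Here $k$ is fixed, and no bit may flip again until all $N$ bits have flipped. A shorter proof is given under the same assumptions. When the evaluation function is written as an ordinary polynomial in the bits to be flipped, a move erases one variable from that polynomial. The scores can be read from what remains, and nothing is erased twice. No Walsh transform or second differences are needed, and the bound on coefficient updates is at most the original one. The results for a relaxed Tabu rule and for neighborhood averages follow in a few lines.

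### Categories and Subject Descriptors

I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

### General Terms

Theory, Algorithms

### Keywords

Local Search, Pseudo-Boolean Polynomials, NK-Landscapes, MAX-kSAT

## 1. INTRODUCTION

NK-Landscapes, and MAX-kSAT instances with $O(N)$ clauses, are sums of linearly many subfunctions that each read at most $k$ bits. One bit may occur in every subfunction, so one flip may change the scores of all $N$ moves. The main theorem of Whitley and Chen [8, Theorem 1] shows that the average cost of a move is nevertheless $O(1)$ for fixed $k$. It uses a Tabu rule, and it finds the best previously known improving move only approximately. This paper gives a simpler proof of that theorem.

The original proof derives an update equation for signed Walsh coefficients and then counts the updates order by order. Whitley, Howe and Hains [9] give a constant time analysis for MAXSAT. Chicano et al. [2, 3] update scores directly from the subfunctions, and obtain constant time when each bit occurs in boundedly many of them.

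Our proof starts from a different observation. A Tabu bit is a constant until the Tabu list is cleared, so it can be substituted into the evaluation function. Substitution only shortens a polynomial, and the length of the polynomial bounds the work.

The tools are old. Polynomial representations of pseudo-Boolean functions are surveyed by Boros and Hammer [1]. Locking a variable after it moves goes back to Kernighan and Lin [6]. Fiduccia and Mattheyses [5] used locking to obtain linear time per pass for hypergraph partitioning, and theirs is the closest earlier argument. Counting down the unresolved variables of a term is the device of Dowling and Gallier [4] for Horn formulas. What is offered here is the use of these ideas to prove the theorem of [8]. No result from the cited papers is assumed.

## 2. THE GAIN POLYNOMIAL

We minimize $f=\sum_{j=1}^{M}f_j$ over $\{0,1\}^N$. Each $f_j$ is a table on at most $k$ bits and $M=cN$, where $k$ is fixed and $c=O(1)$. As in [8], arithmetic operations and memory accesses have unit cost.

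Let $e_i$ be the $i$th unit vector. The *score* of bit $i$ at a solution $y$ is

$$S_i=f(y)-f(y\oplus e_i),$$

and flipping $i$ is *improving* if $S_i>0$. This is twice the vector $S$ of [8].

Fix a starting solution $x$, and write the current solution as $x\oplus z$. The gain made so far is

$$g(z)=f(x)-f(x\oplus z),$$

so $S_i=g(z\oplus e_i)-g(z)$.

Any function $h$ of $k$ Boolean variables is a sum of monomials $a\,z_pz_q\cdots$, one for each subset of the variables. To see this, apply $h=h|_{z_p=0}+z_p\,(h|_{z_p=1}-h|_{z_p=0})$ to each variable in turn. We expand $g$ in this way, one subfunction at a time, without merging monomials.

Call each written occurrence of a variable a *letter*. Substituting $z_p=1$ means erasing every letter $z_p$. A monomial with no letters left is *empty*.

**Lemma 1.**
Erase the letters of all variables that equal 1 in $z$.

- If $z_i=0$, then $S_i$ is the sum of the coefficients of the monomials whose only remaining letter is $z_i$.
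- If $z_i=1$, then $-S_i$ is the sum of the coefficients of the empty monomials that once contained $z_i$.

**Proof:**
Every remaining letter has value 0, so $g(z)$ is the sum of the coefficients of the empty monomials. Changing $z_i$ to 1 adds the first group to this sum. Changing $z_i$ to 0 removes the second group from it. □

## 3. STEEPEST DESCENT

Under the Tabu rule the search proceeds in *rounds* of $N$ moves, and each bit flips once per round. A bit is *free* until it flips. Take $x$ to be the solution at the start of the round, so that each move changes some $z_p$ from 0 to 1.

Lemma 1 says how to keep all of $S$ exact.

> **Flip $p$.** Negate $S_p$ and erase each letter $z_p$. When an erasure leaves a monomial with coefficient $a$
>
> - with a single letter $z_i$, add $a$ to $S_i$;
> - empty, subtract $a$ from $S_i$ for each $i\ne p$ that it once contained.

**Lemma 2.**
If $g$ has $L$ letters, then $S$ is maintained through a round in $O(N+L)$ time, in any order of flips. Apart from the $N$ negations, there is one addition or subtraction for each letter of a nonlinear monomial.

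**Proof:**
Give each variable a list of its monomials, and each monomial a count of its remaining letters. An erasure decrements one count, and no letter is erased twice.

A monomial of $r$ letters is read only when its count drops to 1 or to 0, which takes $O(r)$ time in all. If $r\ge2$, it changes one score on the first occasion and $r-1$ scores on the second. If $r=1$, it changes none. □

### 3.1 Preparing the Search

Each variable of a $k$-bit subfunction occurs in $2^{k-1}$ of its monomials, one of which is linear. Hence $L\le k2^{k-1}M=O(N)$, and at most $k(2^{k-1}-1)M$ letters lie in nonlinear monomials.

A round ends at the complement of its starting point. Two polynomials, one for $x$ and one for its complement, therefore serve for all rounds. Both are built once in $O(N)$ time, together with the first $S$. Between rounds, $S$ carries over and the counts are reset in $O(N)$ time.

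### 3.2 The Amortized Bound

The buffer $B$ holds the free improving moves. A bit is *touched* if the last flip wrote to its score. At the start of a round, all bits count as touched. A free improving move is *new* if its bit is touched, and *old* otherwise.

Following [8], the *approximate best old move* is the best of a sample of $\alpha$ old moves, where $\alpha$ is a constant. If there are at most $\alpha$ old moves, all of them are examined.

**Theorem 1.**
Let $f$ be a sum of $cN$ subfunctions of at most $k$ bits, with $k$ fixed and $c=O(1)$. Suppose that no bit flips again until all $N$ bits have flipped. After $O(N)$ preparation, the following hold per move, averaged over any round.

1. The entire vector $S$ and the buffer $B$ are kept exact in $O(1)$ time. Besides one negation, the number of coefficient updates to $S$ is at most
$$c\,k(2^{k-1}-1)\;\le\;c\,k(k-1)2^{k-2}.$$
2. The best new move and the approximate best old move are selected in $O(1)$ time.

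**Proof:**
Lemma 2 and Section 3.1 give the claims about $S$. The displayed inequality is an equality for $k\le2$. For $k\ge3$ it follows from $k-1\ge2$.

Store $B$ in an array with a table of positions. Insertion appends an entry and deletion swaps it with the last one, so both take $O(1)$ time. Before each selection:

1. Delete the touched bits from $B$. Exactly the old moves remain.
2. Sample up to $\alpha$ of them and note the best. A uniform sample needs only $\alpha$ random swaps.
3. Insert the touched bits that are free and improving. These are the new moves; note the best.

The better of the noted moves is taken. These steps cost $O(\alpha)$ plus $O(1)$ per touch, and a round has at most $2N+L=O(N)$ touches. □

The right side of the inequality is the bound of [8]. There the factor $c$ appears in the proof, and it equals 1 for NK-Landscapes.

If $B$ is empty, the search may stop or flip any free bit, drawn from a second array of the same kind. In either case, $t$ moves take $O(N+t)$ time including preparation.

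**Corollary:**
Let $T$ be a constant. Replace the Tabu rule by the following one: a bit that occurs in more than $T$ subfunctions is Tabu for $N$ moves after it flips, and all other bits are always free. Then any $N$ consecutive moves take $O(N)$ time.

**Proof:**
Keep one polynomial throughout, since Lemma 1 holds for every $z$. To change $z_p$ from 1 to 0, write its letters back and reverse the score changes that the opposite flip would make. In either direction, a flip costs $O(1)$ plus $O(k)$ per letter $z_p$.

In $N$ consecutive moves each restricted bit flips at most once, so these flips visit at most $L$ letters in all. Every other flip visits at most $2^{k-1}T$ letters. A queue releases at most one bit from Tabu per move. That bit counts as touched, and $B$ is handled as before. □

### 3.3 What Has Been Simplified

The proof in [8] needs the Walsh expansion, a vector of signs that changes with each move, an update equation, and a binomial sum over coefficient orders. Here the coefficients never change, and the cost is the number of letters.

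Theorem 1 counts ordinary coefficients where [8] counts Walsh coefficients. For a reader who keeps the Walsh implementation, the original count can also be seen at once. That implementation corrects $S_i$ once for each coefficient involving both $i$ and the flipped bit $p$. Within a subfunction, a correction is specified by the ordered pair $(p,i)$ and a subset of the other $k-2$ bits. There are $k(k-1)2^{k-2}$ choices, and each occurs at most once per round.

The shortest alternative we know combines the update of [2, 3] with the amortization of [8]. It splits each score over the subfunctions, corrects each part by a four-term second difference, and counts the interacting pairs of bits. That argument is also short, so our margin over it is smaller than over [8].

Substitution replaces those three steps with one expansion and Lemma 1, and it never considers pairs of bits. It also uses less: Lemma 2 needs no bound on the degree, because a monomial of $r$ letters costs $r$ updates rather than $r(r-1)$. We do not claim a faster implementation for tables, where second differences need only $k(k-1)$ corrections per subfunction in a round.

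### 3.4 Descending on Avg(N(x))

Whitley and Chen also search with the surrogate $Avg(N(x))=\frac1N\sum_{i=1}^N f(x\oplus e_i)$, for which they introduce a second vector and a further identity [8, Theorem 2]. Neither is needed. It is enough to average term by term, as Sutton et al. [7] do in the Walsh basis.

**Theorem 2.**
Under the same assumptions on $f$ and the same Tabu rules, Theorem 1 and its Corollary hold when moves are scored by $Avg(N(\cdot))$.

**Proof:**
Let $V_j$ be the set of bits read by $f_j$. Then $Avg(N(x))=\sum_j\bar f_j(x)$, where

$$\bar f_j(x)=\frac1N\Big((N-|V_j|)\,f_j(x)+\sum_{i\in V_j}f_j(x\oplus e_i)\Big).$$

Each $\bar f_j$ reads only the bits in $V_j$, and its table is built in $O(1)$ time. Apply Theorem 1 and its Corollary to $\sum_j\bar f_j$. □

## 4. AN EXAMPLE

Table 1 follows one round of steepest descent on three bits. Empty monomials are shown in brackets. The score of a free bit is its total linear coefficient in the same row.

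| Flip | Polynomial | $(S_1,S_2,S_3)$ |
|---|---|---|
| start | $3z_1-z_2+2z_3-4z_1z_2+6z_1z_2z_3$ | $(3,-1,2)$ |
| 1 | $[3]-z_2+2z_3-4z_2+6z_2z_3$ | $(-3,-5,2)$ |
| 3 | $[3]-z_2+[2]-4z_2+6z_2$ | $(-3,1,-2)$ |
| 2 | $[3]+[-1]+[2]+[-4]+[6]$ | $(-5,-1,-8)$ |

**Table 1:** The round makes five coefficient updates, one for each letter of the two nonlinear monomials.

## 5. CONCLUSIONS AND DISCUSSION

Under the Tabu rule of Whitley and Chen, a round of local search erases a polynomial one variable at a time. For fixed $k$ and $O(N)$ subfunctions that polynomial has $O(N)$ letters, which gives amortized constant time per move.

The qualifications of the original theorem remain. The bound is an average over moves, and it depends on a Tabu rule. The selected move is guaranteed to be the steepest free improving move only when at most $\alpha$ old moves are waiting.
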